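# Neighbor Systems, Base Polyhedra, and Separable Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shioura (2012) proved that every neighbor system is a coordinatewise rescaling of a jump system, and that a separable convex function can be minimized on a finite $N_k$-neighbor system of dimension $n$ and size $\Phi$ in $\mathrm O(n^4k^2\log^2\Phi)$ time. We improve both results. We first determine exactly which rescalings occur. We deduce that the points of a neighbor system nearest to a point of its coordinate grid form, after folding, a direct product of subsets of lines and dilated M-convex sets. We then solve the minimization problem in $\mathrm O(n^2k+n(n+k)L)$ time, where $L=\log_2(2+\Phi/k)$, given $k$, a feasible point, and unit-cost membership and evaluation oracles. For jump systems this is $\mathrm O(n^2\log\Phi)$. Finally, for $n\ge2$ and $2\le k\le\Phi$, we show that $\Omega(n^2k+nkL)$ membership queries are necessary, even for randomized algorithms. In this range the algorithm is therefore optimal whenever $k\ge\min\{n,L\}$.

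## 1 Introduction

Let $E$ be a set of $n$ elements and let $\mathcal F\subseteq\mathbb Z^E$ be nonempty. A *direction* is a $\{0,\pm1\}$-vector with one or two nonzero entries. A *neighbor* of $x\in\mathcal F$ is the first point of $\mathcal F$ after $x$ on a ray that leaves $x$ in some direction. A vector is *between* $x$ and $y$ if it lies in the smallest box containing both. Hartvigsen [5] calls $\mathcal F$ an *(all-)neighbor system* if the following holds:

> **(NS)** whenever $x,y\in\mathcal F$ and $x(e)\ne y(e)$, some neighbor $z$ of $x$ between $x$ and $y$ has $z(e)\neq x(e)$.

If $z$ can always be chosen with $\|z-x\|_1\le k$, then $\mathcal F$ is an *$N_k$-neighbor system*.

We study the structure of these sets and, for finite $\mathcal F$ and convex functions $f_e:\mathbb Z\to\mathbb R$, the problem

$$\textbf{(SC)}\qquad\text{Minimize } f(x)=\sum_{e\in E}f_e(x(e))\quad\text{subject to } x\in\mathcal F .$$

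The model is that of [13]. We are given $k$ and one point of $\mathcal F$. An arithmetic operation, a comparison, an evaluation of some $f_e$, and a membership query for a stored vector each take unit time. The *size* of $\mathcal F$ is $\Phi=\max\{\|x-y\|_\infty\mid x,y\in\mathcal F\}$, and we put
$$L=\log_2(2+\Phi/k).$$
In bounds that contain $\log\Phi$ we assume $\Phi\ge2$. The earlier work falls into three groups.

**Base Polyhedra.** Hochbaum [6] gave a scaling algorithm for separable convex minimization under submodular constraints. In the corrected form of Moriguchi and Shioura [9], it relies on computing saturation capacities. The algorithms of Shioura [12] and Tamura [15] for M-convex functions work with membership queries. Their dependence on the dimension is cubic up to logarithmic factors.

**Jump Systems.** The jump systems of Bouchet and Cunningham [2] are exactly the $N_2$-neighbor systems [5]. Ando, Fujishige, and Naitoh [1] solved (SC) on them by a pseudo-polynomial greedy algorithm, and Minamikawa [8] gave a variant with a geodesic property. Shioura and Tanaka [14] obtained the polynomial bound $\mathrm O(n^4\log^2\Phi)$.

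**Neighbor Systems.** Hartvigsen [5] solved linear optimization on $N_k$-neighbor systems in $\mathrm O(n^2k\log\Phi)$ time. Shioura [13] showed that renumbering the values of each coordinate consecutively turns a neighbor system into a jump system. He also solved (SC) in $\mathrm O(n^4k^2\log^2\Phi)$ time on $N_k$-neighbor systems and in $\mathrm O(n^3\Phi^2)$ time on all-neighbor systems. We know of no later improvement of these bounds.

**Our Results.** We first sharpen Shioura's structure theorem to a characterization: the neighbor systems are the rescalings of jump systems in which the two halves of every jump over a hole have equal length (Theorem 3.1). This condition is very rigid. Among the points nearest to a grid point, unequal spacing survives only in one-dimensional factors, and every other factor is a uniformly dilated M-convex set (Theorem 3.2).

Our main result uses this rigidity to solve (SC) on finite $N_k$-neighbor systems in
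$$\mathrm O\big(n^2k+nkL+n^2L\big)$$
time (Theorem 5.1). This is at most the square root of the previous bound, up to a constant factor. It also improves the bound for linear objectives, because the product $n^2k\log\Phi$ disappears. Both terms that contain $k$ as a factor are necessary (Theorem 5.2). In the table, the lower bounds assume $n\ge2$ and $2\le k\le\Phi$.

| Feasible set | Previous time | New time | Queries needed |
|---|---|---|---|
| $N_k$-neighbor system | $\mathrm O(n^4k^2\log^2\Phi)$ [13] | $\mathrm O(n^2k+n(n+k)L)$ | $\Omega(n^2k+nkL)$ |
| all-neighbor system, $\Phi$ given | $\mathrm O(n^3\Phi^2)$ [13] | $\mathrm O(n^2\Phi)$ | $\Omega(n^2\Phi)$ |
| jump system | $\mathrm O(n^4\log^2\Phi)$ [14] | $\mathrm O(n^2\log\Phi)$ | $\Omega(n^2+n\log\Phi)$ |

The bounds match when $k\ge\min\{n,L\}$. For smaller $k$, and in particular for jump systems, a gap of order $\min\{n,L\}/k$ remains.

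The use of $\ell_1$-nearest points comes from earlier work. Lovász [7] developed their theory for jump systems, and Fujishige [3] applied $\ell_1$-distance to separable convex optimization on bisubmodular polyhedra. The new point is that the irregular spacing of a neighbor system almost disappears on the set of nearest points.

**Organization of This Paper.** Section 2 collects notation and known facts. Section 3 proves the structure theorems. Section 4 gives a procedure that maximizes one coordinate. Section 5 contains the algorithm for (SC) and the lower bound.

## 2 Preliminaries

For any index set, $\chi_v$ denotes the unit vector of the index $v$, and $x(C)=\sum_{v\in C}x(v)$. We write $t^+=\max\{t,0\}$. Let $U=\{\pm\chi_e\mid e\in E\}$, and let $\mathrm{inc}(x,y)$ be the set of $p\in U$ such that $x+p$ is between $x$ and $y$. A nonempty set $\mathcal J\subseteq\mathbb Z^E$ is a *jump system* if

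> **(J)** whenever $x,y\in\mathcal J$, $p\in\mathrm{inc}(x,y)$ and $x+p\notin\mathcal J$, some $q\in\mathrm{inc}(x+p,y)$ has $x+p+q\in\mathcal J$.

For nonempty $\mathcal F\subseteq\mathbb Z^E$, put $\mathcal F_e=\{x(e)\mid x\in\mathcal F\}$. We call $\prod_e\mathcal F_e$ the *grid* of $\mathcal F$. Choose increasing bijections $\pi_e:I_e\to\mathcal F_e$ from integer intervals $I_e$, and let $\pi$ be their product, defined on $I=\prod_eI_e$. The set $\mathcal J=\pi^{-1}(\mathcal F)$ is the *compression* of $\mathcal F$. Both $\pi$ and $\pi^{-1}$ preserve betweenness.

**Theorem 2.1** (Shioura [13, Lemma 3.2 (i)])**.** *The compression of an all-neighbor system is a jump system.*

The next facts are immediate from (NS); see also [13, Proposition 2.1 and Lemma 6.14].

**Proposition 2.2.** *Let $\mathcal F$ be an $N_k$-neighbor system.*

(i) *A nonempty intersection of $\mathcal F$ with a box is an $N_k$-neighbor system.*

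(ii) *Consecutive values of $\mathcal F_e$ differ by at most $k$. So do consecutive points of $\mathcal F$ on an axis-parallel line.*

A nonempty set $B\subseteq\mathbb Z^V$ is *M-convex* if

> **(EX)** whenever $x,y\in B$ and $x(u)>y(u)$, some $v$ with $x(v)<y(v)$ has $x-\chi_u+\chi_v\in B$ and $y+\chi_u-\chi_v\in B$.

These are the sets of integral points of integral base polyhedra. The sum $x(V)$ is constant on such a set.

**Theorem 2.3** ([10, Theorem 4.3])**.** *The class of sets defined by* (EX) *does not change if the requirement $y+\chi_u-\chi_v\in B$ is omitted.*

We often use the inequality
$$\log_2(2+\Phi)\le L+\log_2k.\tag{2.1}$$

**Lemma 2.4.** *Let $S\subseteq\mathbb Z$ contain $0$, have diameter at most $\Phi$, and have consecutive elements at distance at most $k$. Given $k$ and a membership oracle, we can find $\min S$, $\max S$, and a minimizer on $S$ of a given convex function in $\mathrm O(kL)$ time.*

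*Proof.* For $j\ge0$, the window $\{jk,\dots,jk+k-1\}$ meets $S$ if and only if $jk\le\max S$. Doubling and bisection on $j$ therefore find $\max S$ after scanning $\mathrm O(L)$ windows. The minimum is symmetric.

For a convex function, find a minimizer on the integer interval $[\min S,\max S]$ by bisection. Then scan for the nearest element of $S$ on each side and take the better one. The time bound follows from (2.1). □

## 3 Relationship with Jump Systems and Base Polyhedra

### 3.1 Results

For $x,x+p\in I$ with $p\in U$, let $\mathrm{len}(x,p)=\|\pi(x+p)-\pi(x)\|_1$.

**Theorem 3.1.** *A nonempty set $\mathcal F\subseteq\mathbb Z^E$ is an all-neighbor system if and only if its compression $\mathcal J$ is a jump system and satisfies*

> **(EQ)** *if $x\in\mathcal J$, $p,q\in U$, $q\ne-p$, $x+p\notin\mathcal J$ and $x+p+q\in\mathcal J$, then $\mathrm{len}(x,p)=\mathrm{len}(x+p,q)$.*

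Now fix a point $c$ of the grid of $\mathcal F$. Define the *folding* $\varphi:\mathbb Z^E\to\mathbb Z_+^U$ and the map $\psi:\mathbb Z^U\to\mathbb Z^E$ by
$$\varphi(x)(p)=\langle p,x-c\rangle^+,\qquad \psi(w)=c+\sum_{p\in U}w(p)\,p .$$
Then $\psi(\varphi(x))=x$ and $\varphi(x)(U)=\|x-c\|_1$. Moreover, $y$ is between $x$ and $c$ if and only if $\varphi(y)\le\varphi(x)$.

Call $x\in\mathcal F$ *$c$-minimal* if no other point of $\mathcal F$ is between $x$ and $c$. Let $\mathcal M$ be the set of $c$-minimal points, and put $W=\varphi(\mathcal M)$. For $w\in W$ and distinct $p,q\in U$, let $\alpha(w,p,q)$ be the least positive integer $\alpha$ with
$$w+\alpha(\chi_q-\chi_p)\in W,$$
if there is one. Let $H(w)$ be the graph on $U$ that joins $p$ and $q$ when $\alpha(w,p,q)$ or $\alpha(w,q,p)$ exists.

**Theorem 3.2.** *Let $\mathcal F$ be an all-neighbor system, $c$ a point of its grid, and $w\in W$.*

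(i) *$\mathcal M$ is the set of points of $\mathcal F$ at minimum $\ell_1$-distance from $c$.*

(ii) *$W$ is the direct product of its projections $W_C$ onto the connected components $C$ of $H(w)$. The coordinate sum is constant on each $W_C$.*

(iii) *If $|C|\ge3$, then all the numbers $\alpha(w,p,q)$ that exist for $p,q\in C$ have a common value $\alpha_C$, and $W_C=w|_C+\alpha_CB_C$ for an M-convex set $B_C\ni\mathbf 0$.*

(iv) *If $\mathcal F$ is an $N_k$-neighbor system, then $\alpha(w,p,q)\le k$ whenever it exists.*

One consequence is a complete classification in the constant-sum case. It also shows that (iii) fails for $|C|=2$.

**Corollary 3.3.** *The finite all-neighbor systems with constant coordinate sum are exactly the direct products of nonempty finite sets of three kinds: single points, arbitrary sets of integral points on a line $x(e)+x(e')=\mathrm{const}$ in $\mathbb Z^2$, and integral translates of sets $\alpha B$ with $\alpha$ a positive integer and $B$ M-convex.*

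*Proof.* Apply Theorem 3.2 with $c(e)=\min\mathcal F_e$. Then $\mathcal M=\mathcal F$, and $W$ is a translate of $\mathcal F$ padded with zeros. Conversely, each listed set satisfies (NS), and direct products preserve (NS). □

### 3.2 Proofs

#### 3.2.1 Proof of Theorem 3.1

[Proof of "only if" part] By Theorem 2.1, only (EQ) needs proof. Let $x,p,q$ be as in (EQ).

Suppose first that $q\ne p$. The grid points between $\pi(x)$ and $\pi(x+p+q)$ are the images of $x$, $x+p$, $x+q$ and $x+p+q$. Among them, only $\pi(x+p+q)$ both belongs to $\mathcal F$ and differs from $\pi(x)$ in the coordinate of $p$. By (NS) it is a neighbor of $\pi(x)$, so the two lengths are equal.

Suppose next that $q=p$. The projections of $\mathcal J$ are intervals, so some $y\in\mathcal J$ has $\langle p,y\rangle=\langle p,x\rangle+1$. Axiom (J) gives $r\in U\setminus\{\pm p\}$ with $x+p+r\in\mathcal J$. The first case applies to $(x,p,r)$ and to $(x+2p,-p,r)$. It yields
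$$\mathrm{len}(x,p)=\mathrm{len}(x+p,r)=\mathrm{len}(x+2p,-p)=\mathrm{len}(x+p,p).$$

[Proof of "if" part] Let $x,y\in\mathcal J$ and $p\in\mathrm{inc}(x,y)$. Put $z=x+p$ if this point is in $\mathcal J$. Otherwise let $z=x+p+q$ be given by (J). By (EQ), $\pi(z)-\pi(x)$ is a positive multiple of a direction. The first point of $\mathcal F$ after $\pi(x)$ on the segment to $\pi(z)$ is the neighbor required by (NS). □

#### 3.2.2 Proof of Theorem 3.2

After translations we may assume $c=\mathbf 0$ and $\pi(\mathbf 0)=\mathbf 0$. Let $\widetilde{\mathcal M}=\pi^{-1}(\mathcal M)$, which is the set of $\mathbf 0$-minimal points of $\mathcal J$. Put $B=\varphi(\widetilde{\mathcal M})$. The first lemma concerns jump systems only and belongs to the circle of ideas in [7].

**Lemma 3.4.** *The set $B$ is M-convex.*

*Proof.* Let $x\in\widetilde{\mathcal M}$ and $y\in\mathcal J$ satisfy $\varphi(x)(p)>\varphi(y)(p)$. Then $-p\in\mathrm{inc}(x,y)$ and $\varphi(x-p)=\varphi(x)-\chi_p$, so $x-p\notin\mathcal J$. By (J), some $q\in\mathrm{inc}(x-p,y)$ has $x'=x-p+q\in\mathcal J$. Here $q\ne p$.

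If $\langle q,x-p\rangle<0$, then $x'$ would be between $x$ and $\mathbf 0$. Hence $\langle q,x-p\rangle\ge0$, and
$$\varphi(x')=\varphi(x)-\chi_p+\chi_q,\qquad\varphi(x)(q)<\varphi(y)(q).\tag{3.1}$$

We next show that every $y\in\widetilde{\mathcal M}$ has minimum $\ell_1$-norm in $\mathcal J$. Among the points of minimum norm, choose $x$ with $\|\varphi(x)-\varphi(y)\|_1$ least. Clearly $x\in\widetilde{\mathcal M}$. If $x\ne y$, the minimality of $y$ gives $p$ with $\varphi(x)(p)>\varphi(y)(p)$. The point $x'$ in (3.1) then contradicts the choice of $x$.

Thus $\widetilde{\mathcal M}$ is the set of points of minimum norm, and the point $x'$ in (3.1) always lies in $\widetilde{\mathcal M}$. Theorem 2.3 completes the proof. □

For $p\in U$ and $t\ge0$, wherever these are defined, put
$$\pi_p(t)=\|\pi(tp)\|_1,\qquad\gamma_p(t)=\pi_p(t+1)-\pi_p(t)>0.$$
The map $\Pi(b)=(\pi_p(b(p))\mid p\in U)$ is a bijection from $B$ to $W$.

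For $b\in B$ and $p\ne q$, write $p\to_bq$ if $b-\chi_p+\chi_q\in B$. Let $H_b$ be the underlying undirected graph. If $b=\varphi(x)$ and $p\to_bq$, then $x-p\notin\mathcal J$ and $x-p+q\in\mathcal J$. Condition (EQ) therefore gives
$$p\to_bq\quad\Longrightarrow\quad\gamma_p(b(p)-1)=\gamma_q(b(q)).\tag{3.2}$$
So this exchange changes $\Pi(b)$ by $\gamma_q(b(q))(\chi_q-\chi_p)$.

Any two points of $B$ are joined by a sequence of exchanges. Hence the coordinate sum is constant on $W$. Nearest points are clearly $c$-minimal, and (i) follows.

Let $w=\Pi(b)$. If $w+\beta(\chi_q-\chi_p)\in W$ with $\beta>0$, then its preimage differs from $b$ only at $p$ and $q$, and (EX) gives $p\to_bq$. Consequently $\alpha(w,p,q)$ exists if and only if $p\to_bq$, and in that case
$$\alpha(w,p,q)=\gamma_q(b(q)).\tag{3.3}$$
In particular $H(w)=H_b$, and (iv) follows from Proposition 2.2 (ii).

The next lemma is the classical decomposition of a base polyhedron (see [4]). Together with (3.2), it proves (ii).

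**Lemma 3.5.** *Let $b\in B$. For each component $C$ of $H_b$, the sum over $C$ is constant on $B$. The set $B$ is the direct product of its projections onto these components, and the projections are M-convex.*

*Proof.* For $b'\in B\setminus\{b\}$, (EX) gives $p\to_bq$ such that $b'+\chi_p-\chi_q$ lies in $B$ and is closer to $b$. This move preserves the sum over $C$, so $b'(C)=b(C)$ by induction.

It follows that every exchange in $B$ takes place inside one component. Repeated exchanges therefore replace the $C$-part of one point of $B$ by that of another without changing the other parts. Both remaining claims follow. □

It remains to prove the rigidity statement (iii).

**Lemma 3.6.** *Let $v$ lie in a component of $H_b$ with at least three elements. If $y\in B$ and $t=y(v)$ is neither the least nor the greatest value of the coordinate $v$ on $B$, then $\gamma_v(t-1)=\gamma_v(t)$.*

*Proof.* Write $\to$ for $\to_y$. For distinct $p,q,r$ we have
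$$p\to q\ \text{ and }\ q\to r\quad\Longrightarrow\quad p\to r.\tag{3.4}$$
Indeed, $y-\chi_q+\chi_r$ exceeds $y-\chi_p+\chi_q$ at $p$ and is smaller only at $q$. So (EX) gives $y-\chi_p+\chi_r\in B$.

Since $t$ is not extreme, (EX) gives $p$ and $r$ with $p\to v\to r$. If they can be chosen distinct, then $p\to r$. Three applications of (3.2) give
$$\gamma_v(t)=\gamma_p(y(p)-1)=\gamma_r(y(r))=\gamma_v(t-1).$$

Otherwise there is $p$ with $p\to v\to p$, and $p$ is the only vertex adjacent to $v$ in $H_y$. By (3.4), any further vertex adjacent to $p$ would also be adjacent to $v$. Hence $\{p,v\}$ is a component of $H_y$. By Lemma 3.5, the sum over $\{p,v\}$ is constant on $B$, so no edge of $H_b$ leaves $\{p,v\}$. This contradicts the hypothesis. □

Let $|C|\ge3$. Each coordinate ranges over an interval on $B$. By Lemma 3.6, for $v\in C$ the function $\pi_v$ is affine on that interval. By (3.2), adjacent vertices of $H_b$ have the same slope, so there is one slope $\alpha_C$ for all of $C$. Thus
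$$W_C=w|_C+\alpha_C\,(B|_C-b|_C),$$
where $B|_C$ is the projection of $B$. Equation (3.3) identifies $\alpha_C$. This proves (iii). □

## 4 Maximizing a Coordinate on a Neighbor System

Let $\mathcal F$ be a finite $N_k$-neighbor system and let $\mathcal F'$ be its intersection with a given box. Given $x\in\mathcal F'$ and $p\in U$, we wish to maximize $\langle p,\cdot\rangle$ on $\mathcal F'$.

As in the greedy algorithms of [5, 14], we search along the directions that increase this coordinate. The saving is that at most two of the searches need Lemma 2.4. All the others run along arithmetic progressions.

**Procedure** PUSH$(\mathcal F',x,p)$

**Step 1:** Using Lemma 2.4, move $x$ to the last point of $\mathcal F'$ in direction $p$.

**Step 2:** For each $q\in U\setminus\{\pm p\}$, find the least $\alpha_q\in\{1,\dots,k\}$ with $x+\alpha_q(p+q)\in\mathcal F'$, if there is one. Let $Q$ be the set of those $q$ for which it exists.

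**Step 3:** If $Q=\{q\}$, use Lemma 2.4 to move $x$ to the last point of $\mathcal F'$ in direction $p+q$. If $|Q|\ge2$, do the following for each $q\in Q$ in turn: find by doubling and bisection the largest integer $t\ge0$ with $x+t\alpha_q(p+q)\in\mathcal F'$, and move $x$ to that point. Output $x$.

**Theorem 4.1.** *PUSH finds a maximizer of $\langle p,\cdot\rangle$ on $\mathcal F'$ in $\mathrm O(nk+(n+k)L)$ time. It does not need to know $\Phi$.*

*Proof.* Step 1 is valid by Proposition 2.2. Let $x$ be its result. Put $c=x+\tau p$, where $\tau\ge0$ is such that $\langle p,c\rangle$ is the optimal value. If $\tau=0$, then $Q=\emptyset$ and the output is correct. Assume $\tau>0$.

The point $c$ lies in the grid of $\mathcal F'$, and $x$ is $c$-minimal. We apply Theorem 3.2 to $\mathcal F'$ and $c$. Put $v=-p$ and $w=\varphi(x)=\tau\chi_v$. For $y\in\mathcal M$, $q\in U\setminus\{\pm p\}$ and an integer $\beta>0$, we claim that
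$$y+\beta(p+q)\in\mathcal F'\iff\varphi(y)+\beta(\chi_q-\chi_v)\in W.\tag{4.1}$$

For the implication from right to left, apply $\psi$. For the converse, note that the move lowers the distance from $c$ by $\beta$ in the coordinate of $p$, and raises it by at most $\beta$ in the coordinate of $q$. Since $y$ is a nearest point, the rise is exactly $\beta$. So the new point is nearest too, and its folding is the stated vector. This proves (4.1).

The coordinate $p$ vanishes on $W$, and $w$ is supported on $v$. By (4.1) and Theorem 3.2 (iv), $H(w)$ consists of isolated vertices and a star with center $v$ and leaf set $Q$. All coordinates outside $C=Q\cup\{v\}$ therefore vanish on $W$.

A $c$-minimal point between an optimal point and $c$ is itself optimal. So $W$ contains a vector whose coordinate $v$ is zero. Hence $Q\neq\emptyset$, and it suffices to show that Step 3 minimizes the coordinate $v$ on $W$.

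If $|Q|=1$, then $W$ lies on a line, with gaps at most $k$ by Theorem 3.2 (iv). Step 3 reaches its far end.

If $|Q|\ge2$, then every $\alpha_q$ equals $\alpha_C$, and by (4.1) the moves take place in $B_C$. By (EX), the points of $B_C$ on a line of direction $\chi_q-\chi_v$ are consecutive. Bisection is therefore valid.

Let $b\in B_C$ represent the output, and suppose that $b(v)$ is not minimum. By (EX), some $q\in Q$ has $b''=b-\chi_v+\chi_q\in B_C$. Let $b'$ represent the point just after $q$ was treated. Then $b''(q)>b'(q)$, and $b''$ is smaller than $b'$ only at $v$. So (EX) gives $b'+\chi_q-\chi_v\in B_C$, although the move for $q$ was maximal. This contradiction proves correctness.

Each query differs from the current point in at most two coordinates, so the box constraints are checked in constant time. The total time is $\mathrm O(kL+nk+n\log(2+\Phi))$, and (2.1) gives the stated bound. □

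## 5 Separable Convex Optimization

### 5.1 Theorems

**Theorem 5.1.** *Let $\mathcal F$ be a finite $N_k$-neighbor system of size $\Phi$. Given $k$, a point of $\mathcal F$, and unit-cost membership and evaluation oracles,* (SC) *can be solved deterministically in $\mathrm O(n^2k+n(n+k)L)$ time.*

The case $k=2$ gives $\mathrm O(n^2\log\Phi)$ for jump systems. An all-neighbor system of size $\Phi\ge1$ is an $N_{2\Phi}$-neighbor system, so the time is $\mathrm O(n^2\Phi)$ when $\Phi$ is given.

**Theorem 5.2.** *Let $n\ge2$ and $2\le k\le\Phi$. Suppose that a randomized algorithm finds a maximizer of $x(E)$, with probability at least $2/3$, on every $N_k$-neighbor system $\mathcal F$ with $\mathbf 0\in\mathcal F\subseteq[0,\Phi]^E$. Then it makes $\Omega(n^2k+nkL)$ membership queries in the worst case.*

The ratio of the two bounds is $\mathrm O(1+\min\{n,L\}/k)$. Taking $k=\Phi$ gives the lower bound $\Omega(n^2\Phi)$ for all-neighbor systems.

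The factors $B_C$ of Theorem 3.2 are handled by the following auxiliary result.

**Proposition 5.3.** *Let $B\subseteq\mathbb Z^V$ be an M-convex set with $|V|=m$ and size at most a given integer $\Phi\ge1$. Given a point of $B$ and a membership oracle, a separable convex function can be minimized on $B$ in $\mathrm O(m^2\log(2+\Phi))$ time. Each query differs from the current feasible point in two coordinates.*

Proposition 5.3 and Theorem 5.2 are proved in Section 5.3.

### 5.2 Algorithm

**Algorithm** FOLD

**Step 1:** For each $e\in E$, use PUSH to find points $x^-,x^+\in\mathcal F$ that minimize and maximize the coordinate $e$. Find by bisection an integer minimizer $t$ of $f_e$ on $[x^-(e),x^+(e)]$. Starting from $x^-$, use PUSH to find the greatest value of $\mathcal F_e$ that is at most $t$. Starting from $x^+$, find the least value that is at least $t$. Let $c(e)$ be one of these two values with the smaller $f_e$.

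**Step 2:** Let $z$ be the given point. For each $e\in E$ in turn, use PUSH on the points of $\mathcal F$ between the current $z$ and $c$ to bring $z(e)$ as close to $c(e)$ as possible.

**Step 3:** Put $w=\varphi(z)$. Test whether $w+\alpha(\chi_q-\chi_p)\in W$ for all distinct $p,q\in U$ and $1\le\alpha\le k$. Compute the components of $H(w)$ and the numbers $\alpha_C$.

**Step 4:** Put $g_p(t)=f_e(c(e)\pm t)-f_e(c(e))$ for $p=\pm\chi_e$. For each component $C$, minimize $\sum_{p\in C}g_p(w'(p))$ over $w'\in W_C$. Use Lemma 2.4 if $|C|=2$, and Proposition 5.3 on $B_C$ if $|C|\ge3$. Combine the minimizers into a vector $w^*$ and output $\psi(w^*)$.

*Proof of Theorem 5.1.* By convexity, $c(e)$ minimizes $f_e$ on $\mathcal F_e$. If $x,y\in\mathcal F$ and $y$ is between $x$ and $c$, then
$$f_e(y(e))\le\max\{f_e(x(e)),f_e(c(e))\}=f_e(x(e))\qquad(e\in E).$$
Hence $\mathcal M$ contains an optimal solution.

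The boxes used in Step 2 are nested. A point of $\mathcal F$ between the final $z$ and $c$ was therefore available in every call of PUSH. It cannot be closer to $c$ than $z$ in any coordinate, so it equals $z$. Thus $z\in\mathcal M$.

By Theorem 3.2 (i), an integral vector $w'$ with $w'(U)=w(U)$ belongs to $W$ if and only if
$$\min\{w'(p),w'(-p)\}=0\quad(p\in U)\qquad\text{and}\qquad\psi(w')\in\mathcal F.$$
This test takes constant time when $w'$ differs from a stored member of $W$ in two coordinates. Step 3 is correct by Theorem 3.2 (iii) and (iv).

We have $f(x)=f(c)+\sum_{p\in U}g_p(\varphi(x)(p))$, and each $g_p$ is convex. By Theorem 3.2 (ii), the components can be optimized independently. There are three cases.

- If $|C|=1$, then $W_C$ is a point.
- If $|C|=2$, then $W_C$ lies on a line and has gaps at most $k$.
- If $|C|\ge3$, then $b\mapsto\sum_{p\in C}g_p(w(p)+\alpha_Cb(p))$ is separable convex on the M-convex set $B_C$. The size of $B_C$ is at most $\Phi$, which is known after Step 1.

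So the output is optimal.

Steps 1 and 2 make $\mathrm O(n)$ calls of PUSH and $n$ further bisections. Step 3 takes $\mathrm O(n^2k)$ time. Since $\sum_C|C|=2n$, Step 4 takes $\mathrm O(nkL+n^2\log(2+\Phi))$ time. Theorem 4.1 and (2.1) give the stated total. □

### 5.3 Proofs

#### 5.3.1 Proof of Proposition 5.3

Like Hochbaum [6], we run a greedy procedure with a decreasing step length. We avoid saturation capacities by letting one element at a time trade with all the others, and we control the errors in the $\ell_1$-norm.

Let $h(x)=\sum_vh_v(x(v))$ be the objective. The *marginals* $\Delta_v(t)=h_v(t+1)-h_v(t)$ are nondecreasing in $t$. Break ties between marginals of different elements by a fixed order of $V$. Only finitely many arguments occur below, so this amounts to a small linear perturbation of $h$ whose minimizers also minimize $h$. We may thus assume that marginals of different elements are never equal.

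If $y$ minimizes $h$ on a set $S$, then for $u\ne v$,
$$y-\chi_u+\chi_v\in S\quad\Longrightarrow\quad\Delta_u(y(u)-1)<\Delta_v(y(v)).\tag{5.1}$$

The following *sweep* acts on a current point $x\in B$ with an integer step length $\delta\ge1$.

**Procedure** OUT$(i)$

**Step 0:** Put $A=V\setminus\{i\}$.

**Step 1:** If $A=\emptyset$, stop. Otherwise select $j\in A$ with the least *key* $\Delta_j(x(j)+\delta-1)$.

**Step 2:** If this key is less than $\Delta_i(x(i)-\delta)$ and $x+\delta(\chi_j-\chi_i)\in B$, move $x$ to that point. Otherwise delete $j$ from $A$. Go to Step 1.

The sweep IN$(i)$ is OUT$(i)$ applied to the set $-B$, the point $-x$ and the function $y\mapsto h(-y)$. Every move of either sweep strictly decreases $h$. The *amount* of a sweep is the absolute change of $x(i)$.

**Lemma 5.4.** *Let $x^*$ minimize $h$ on $B$, and suppose that* OUT$(i)$ *turns $x$ into $x'$. Then*
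$$\big(x'(i)-x^*(i)\big)^++\sum_{j\ne i}\big(x'(j)-\max\{x(j),x^*(j)\}\big)^+\le(m-1)(\delta-1).$$

*Proof.* Let $\bar x$ minimize $h$ on $B'=\{y\in B\mid y(j)\ge x(j)\ (j\ne i)\}$.

The selected keys are nondecreasing during the sweep. Hence, if $y$ is the current point and $\lambda$ is the key most recently selected, then
$$\Delta_u(t)\le\lambda\qquad(u\ne i,\ x(u)\le t<y(u)).\tag{5.2}$$

*Claim 1: $\bar x(i)\le x^*(i)$, and $\bar x(j)\le\max\{x(j),x^*(j)\}$ for $j\ne i$.*

If this fails at $u$, then (EX) gives $v$ with $\bar x(v)<x^*(v)$, $\bar x-\chi_u+\chi_v\in B'$ and $x^*+\chi_u-\chi_v\in B$. By (5.1),
$$\Delta_u(\bar x(u)-1)<\Delta_v(\bar x(v))\le\Delta_v(x^*(v)-1)<\Delta_u(x^*(u))\le\Delta_u(\bar x(u)-1),$$
which is impossible.

*Claim 2: $\bar x(j)\le x'(j)+\delta-1$ for $j\ne i$.*

Suppose that this fails for $j$. Let $y$ be the current point when $j$ is deleted, and let $\lambda$ be its key. Then $y(j)=x'(j)$ and $\lambda\le\Delta_j(\bar x(j)-1)$.

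Put $y_t=y+t(\chi_j-\chi_i)$, and assume that $y_t\in B$ for some $0\le t<\delta$. Since $\bar x(j)>y_t(j)$, (EX) gives $u$ with
$$\bar x(u)<y_t(u),\qquad\bar x-\chi_j+\chi_u\in B',\qquad y_t+\chi_j-\chi_u\in B.$$
By (5.1), $\lambda<\Delta_u(\bar x(u))$. If $u\ne i$, then $x(u)\le\bar x(u)<y(u)$, which contradicts (5.2). So $u=i$. Hence $y_{t+1}\in B$ and $\lambda<\Delta_i(y(i)-t-1)$.

By induction, $y_\delta\in B$ and $\lambda<\Delta_i(y(i)-\delta)$. Then $j$ would not have been deleted.

*Claim 3: $\bar x(i)\le x'(i)$.*

Otherwise (EX) gives $u\ne i$ with $\bar x(u)<x'(u)$ and $\bar x-\chi_i+\chi_u\in B'$. In particular, some move was made. Let $\lambda$ be the key of the last move. By (5.2) and the test in Step 2,
$$\Delta_u(\bar x(u))\le\lambda<\Delta_i(x'(i))\le\Delta_i(\bar x(i)-1).$$
This contradicts (5.1).

By Claim 1, the left side of the lemma is at most $\sum_v(x'(v)-\bar x(v))^+$. Since $x'(V)=\bar x(V)$, this sum equals $\sum_v(\bar x(v)-x'(v))^+$. Claims 2 and 3 bound the latter by $(m-1)(\delta-1)$. □

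To select keys quickly we coarsen the marginals. For an integer $s\ge1$, let $h^s$ be a separable convex function with marginals
$$\Delta^s_v(t)=\Delta_v(s\lceil t/s\rceil),$$
and let $x^s$ minimize $h^s$ on $B$. Then $x^1$ minimizes $h$. Both (5.1) and Lemma 5.4 apply to $h^s$.

**Lemma 5.5.** $\|x^s-x^1\|_1\le2ms$.

*Proof.* Suppose that $x^1(u)>x^s(u)$, and take $v$ from (EX). By (5.1) for both functions,
$$\Delta_u(x^1(u)-1)<\Delta_v(x^1(v))\le\Delta^s_v(x^s(v)-1)<\Delta^s_u(x^s(u))\le\Delta_u(x^s(u)+s-1).$$
Thus $x^1(u)<x^s(u)+s$ for every $u$. The two vectors have equal sums, and the bound follows. □

The algorithm runs in phases. The parameter $s$ starts at the least power of two that is at least $\Phi$ and is halved down to $1$.

**Phase $s$:** Use the function $h^s$, and put $\delta=\lceil s/m\rceil$ and $\varepsilon=s-1$. Give each $i\in V$ one *turn*. In its turn, repeat the *round* "OUT$(i)$, then IN$(i)$" until IN$(i)$ has amount at most $12\varepsilon$.

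Each turn ends, since every move decreases $h^s$ and $B$ is finite. Note that $(m-1)(\delta-1)\le\varepsilon$.

**Lemma 5.6.** *Suppose that phase $s$ starts with $\|x-x^s\|_1\le92ms$. Then it has $\mathrm O(m)$ rounds, the amounts of its sweeps sum to $\mathrm O(ms)$, and it ends with $\|x-x^s\|_1\le43ms$. If $s=1$, it ends with $x=x^1$.*

*Proof.* Call $|x(v)-x^s(v)|$ the *error* of $v$. Consider a sweep OUT$(i)$ from $x$ to $x'$, and put $o_j=(x'(j)-\max\{x(j),x^s(j)\})^+$ for $j\ne i$. The error of $j$ changes by
$$2o_j-(x'(j)-x(j))\le o_j.$$
Lemma 5.4 and its mirror image for IN$(i)$ now give three facts.

(a) A sweep for $i$ of amount $a$ changes the total error of $V\setminus\{i\}$ by at most $2\varepsilon-a$.

(b) A sweep for $i$ increases the total error of any subset of $V\setminus\{i\}$ by at most $\varepsilon$.

(c) We have $x(i)\le x^s(i)+\varepsilon$ after OUT$(i)$ and $x(i)\ge x^s(i)-\varepsilon$ after IN$(i)$. So the error of $i$ at the end of its turn is at most $13\varepsilon$.

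Let $D_0$ and $D_1$ be the total errors at the start and the end of the phase. Let $r$ be the number of rounds and $\mu$ the sum of all amounts. Every round except the last of its turn contributes at least $12\varepsilon+1$ to $\mu$. Together with (a) and (c), this gives
$$(r-m)(12\varepsilon+1)\le\mu\le D_0+4\varepsilon r+13\varepsilon m .$$
Consequently
$$(r-m)(8\varepsilon+1)\le D_0+17\varepsilon m.\tag{5.3}$$
Since $8\varepsilon+1\ge s$, we obtain $r=\mathrm O(m)$ and then $\mu=\mathrm O(ms)$.

By (b) and (c), $D_1\le13\varepsilon m+2\varepsilon r$. This is zero when $s=1$. In general, (5.3) yields
$$D_1\le15\varepsilon m+\tfrac14(D_0+17\varepsilon m)\le43ms.\qquad\square$$

The hypothesis of Lemma 5.6 holds in the first phase because $s\ge\Phi$. For $s\ge2$, Lemma 5.5 gives $\|x^s-x^{s/2}\|_1\le3ms$. The next phase therefore starts with error at most $46ms=92m(s/2)$. By induction, the last phase returns a minimizer of $h$.

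It remains to implement a phase in $\mathrm O(m^2)$ time. A phase has $\mathrm O(m^2)$ deletions and $\mu/\delta=\mathrm O(m^2)$ moves, so only the selection of keys needs attention.

For $v\in V$ and $a\in\mathbb Z$, let the *cell* $(v,a)$ be the set of arguments $t$ with $\lceil t/s\rceil=a$. The marginal $\Delta^s_v$ is constant on it. Keep a list of all cells $(v,a)$ that have met $[x(v)-\delta,x(v)+\delta]$ during the phase. Sort the list by marginal, and by $a$ among equal marginals of one element.

We have $\delta\le s$, and the coordinates travel a total distance $2\mu=\mathrm O(ms)$. So only $\mathrm O(m)$ cells ever enter the list, and each is inserted in $\mathrm O(m)$ time.

During OUT$(i)$, the argument of each key moves only to later cells of the list. One forward pass through the list therefore makes all selections of the sweep. For IN$(i)$, one backward pass does the same. The $\mathrm O(m)$ passes take $\mathrm O(m^2)$ time in total. There are $\mathrm O(\log(2+\Phi))$ phases, which proves Proposition 5.3. □

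#### 5.3.2 Proof of Theorem 5.2

Let $T$ be the worst-case number of queries, and put $\kappa=\lfloor k/2\rfloor$. We use two input distributions. By the usual averaging argument (Yao [11]), for each of them we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$.

[The term $n^2k$] Choose uniformly among the set $\{\mathbf 0\}$ and the $N=\binom n2\kappa$ sets
$$\{\mathbf 0,\ \alpha(\chi_e+\chi_{e'})\}\qquad(e\ne e',\ 1\le\alpha\le\kappa).$$
These are $N_k$-neighbor systems with distinct unique optimal solutions.

The run on $\{\mathbf 0\}$ queries at most $T$ of the $N$ nonzero points. On every instance whose nonzero point is not among these, the output is the same as on $\{\mathbf 0\}$. So the algorithm is correct on at most $T+1$ instances. Hence $T+1\ge\frac23(N+1)$, and $T\ge N/3=\Omega(n^2k)$.

[The term $nkL$] Put $R=\lfloor\Phi/\kappa\rfloor$. Then $R\ge\max\{2,\Phi/k\}$, so $\log_2R\ge L/2$. For $e\in E$ and $1\le j\le R$, choose independently and uniformly $r_e\in\{1,\dots,R\}$ and $a_{e,j}\in\{1,\dots,\kappa\}$. Put
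$$S_e=\{0\}\cup\{(j-1)\kappa+a_{e,j}\mid1\le j\le r_e\},\qquad\mathcal F=\prod_{e\in E}S_e.$$
The gaps of $S_e$ are at most $2\kappa-1$, so $\mathcal F$ is an $N_k$-neighbor system. Its unique optimal solution determines the vector $r=(r_e)$.

If $\kappa=1$, counting the leaves of the decision tree gives $2^T\ge\frac23R^n$. This suffices, since $k\le3$. Assume from now on that $\kappa\ge2$.

A *probe* is a triple $(e,j,a)$. It *misses* if $a\ne a_{e,j}$. Otherwise it *hits*, and it reveals whether $j\le r_e$. We simulate a membership query by examining its coordinates in order, stopping at the first one that is not in its set $S_e$. The value $(j-1)\kappa+a$ is examined by the probe $(e,j,a)$, unless that probe was made before. Values outside $\{1,\dots,R\kappa\}$ need no probe. Each query causes at most one miss, so there are at most $T$ misses.

Fix a pair $(e,j)$ and all the random data except $a_{e,j}$. Run the algorithm while answering "miss" to every probe of this pair, until it stops or has made $\kappa$ such probes. Suppose that it makes $\ell\le\kappa$ of them. The actual run agrees with this one up to the first hit of the pair. So the pair is hit with probability $\ell/\kappa$, while its expected number of misses is at least
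$$\sum_{t=1}^{\ell}\Big(1-\frac t\kappa\Big)\ge\frac{\kappa-1}2\cdot\frac\ell\kappa .$$
Averaging and summing over all pairs shows that the expected number of hits is at most $2T/(\kappa-1)$.

Put $K=6T/(\kappa-1)$. By Markov's inequality, with probability at least $1/3$ the algorithm is correct and makes at most $K$ hits.

Now fix all the $a_{e,j}$. As a function of $r$, the run is a binary decision tree that branches only at hits. At most $2^K$ of its leaves are reached with at most $K$ hits, and each leaf is correct for at most one $r$. Therefore $2^K\ge R^n/3$, that is,
$$T\ge\frac{\kappa-1}6\big(n\log_2R-\log_23\big).$$
Since $R^n\ge4$ and $\kappa-1\ge k/5$, this is $\Omega(nkL)$. Together with the first bound, it proves the theorem. □
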